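# A Four-Thirds Law for the Support Vectors of Gaussian Kernel Machines with Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ1-penalty is used in support vector machines (SVMs) in the expectation that it gives sparser classifiers than the kernel norm. This paper compares the two penalties exactly for a Gaussian kernel of width $\sigma$. The setting is a problem with separated classes and $d$ additional irrelevant features ranging over $[0,1]$. For the ℓ1-penalty, the classes are assumed to be mirror images.

Fix a small $\sigma$, and let the sample size grow while the regularization parameter vanishes. For both the hinge loss and the ramp loss, the coefficients then concentrate, in the irrelevant coordinates, on a grid of $N(\sigma)^d$ points. We prove that $N(\sigma)$ has order $\sigma^{-4/3}$ as $\sigma\to0$, although order $\sigma^{-1}$ kernels suffice to cover an interval. We also find the leading constants and the limiting density of the points. The exponent is the same for both penalties, and the ℓ1 grid is asymptotically smaller by exactly the factor $2^{-d/3}$. The same theorem gives the asymptotic number of atoms in Karlin's Gaussian game and in the minimizer of the Gaussian energy on an interval.

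**Keywords:** support vector machine, ramp loss, ℓ1-regularization, sparsity, Gaussian quadrature

## 1. Introduction

Let $X$ be a compact subset of a Euclidean space, and let $\{x_i,y_i\}_{i=1}^m$ be drawn independently from a distribution on $X\times\{-1,1\}$. We use the kernel $\mathcal K(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. The SVM of Cortes and Vapnik (1995) solves

$$\min_{f\in\mathcal H_{\mathcal K},\,b\in\mathbb R}\ \frac\mu2\|f\|_{\mathcal K}^2+\frac1m\sum_{i=1}^mL\big(1-y_i(f(x_i)+b)\big)\tag{1}$$

with the hinge loss $L(v)=\max\{v,0\}$. Its solution has the form $f=\sum_i\alpha_iy_i\mathcal K(\cdot,x_i)$ with $\alpha_i\ge0$. The distinct points with positive coefficients are the support vectors. The linear programming SVM (LPSVM; Vapnik, 1998) keeps this form of $f$ and solves

$$\min_{\alpha\succeq0,\,b\in\mathbb R}\ \mu\sum_{i=1}^m\alpha_i+\frac1m\sum_{i=1}^mL\big(1-y_i(f(x_i)+b)\big).\tag{2}$$

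With the ramp loss $L(v)=\min\{\max\{v,0\},1\}$, problem (1) becomes ramp-SVM (Collobert et al., 2006) and problem (2) becomes the ramp-LPSVM of Huang et al. (2014).

Sparsity is a principal reason to prefer (2). Huang et al. (2014) observe it in experiments, but their theory concerns the risk, as does that of Wu and Zhou (2005). For (1) with a convex loss, Steinwart (2003) shows that label noise forces linearly many support vectors. Hsu et al. (2021) show that all points become support vectors in sufficiently high dimension. These results leave open how the count depends on $\sigma$ in a noiseless problem of fixed dimension, and how much the ℓ1-penalty saves.

One might expect a bounded number of support vectors per kernel width in each direction. We show that this fails even in directions that carry no information about the label. Table 1 gives the number and the limiting density of the locations used along each such direction. The assumptions are that the classes are separated, that they are mirror images in the case of (2), and that $m\to\infty$ and $\mu\to0$ before $\sigma\to0$.

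| penalty | methods | locations per irrelevant feature | density on $[0,1]$ |
|---|---|---|---|
| kernel norm | SVM, ramp-SVM | $\frac3{8\pi}(12\pi)^{1/3}\sigma^{-4/3}\approx0.400\,\sigma^{-4/3}$ | $\propto\min\{t,1-t\}^{1/3}$ |
| ℓ1 | LPSVM, ramp-LPSVM | $\frac3{8\pi}(6\pi)^{1/3}\sigma^{-4/3}\approx0.318\,\sigma^{-4/3}$ | $\propto\min\{t,1-t\}^{1/3}$ |

Table 1: Asymptotic Sparsity under the Two Penalties

The question reduces to two classical problems on an interval. For (2), it is the game with a Gaussian payoff, whose optimal strategies have finite support (Karlin, 1957). For (1), it is the minimization of the Gaussian energy, which also governs high minima of Gaussian processes. Adler et al. (2014) studied that minimizer on short intervals, and Chakrabarty and Samorodnitsky (2018) proved that its support is finite. To our knowledge, the growth rate of the support was not known for either problem.

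The exponent $4/3$ has appeared in a related problem, the Gaussian channel with an amplitude constraint. Mattingly et al. (2018) observed it numerically, and Abbott and Machta (2019) gave a non-rigorous derivation. Dytso et al. (2020) proved linear lower and quadratic upper bounds for that channel, the latter by counting zeros. We also count zeros, but we use their positions as well. We make no claim about the channel itself.

Section 2 states the results and reduces the learning problem to an interval. Section 3 counts the atoms on the interval, and Section 4 concludes. One analytic lemma is proved in the Appendix.

## 2. Theoretical Properties

We first describe the two problems on an interval in Proposition 1 and state their asymptotics in Theorem 2. Proposition 3 connects them to classification, and Theorem 4 gives the result for (1) and (2).

Let $G$ be the standard normal density. Measures are nonnegative unless called signed. Zeros are real and are counted with multiplicity. We use the variation diminishing property of $G$ (Karlin, 1968, Chapter 5) in the following form.

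**(V)** Let $\kappa\ne0$ be a signed measure consisting of $q$ atoms. Then $G*\kappa$ has at most as many zeros as the ordered masses of $\kappa$ have sign changes, and $G*\kappa-1$ has at most $2q$ zeros.

For measures $\nu$ on $I=[-A,A]$, consider

$$\text{(QP)}\quad\min\ \tfrac12\int G*\nu\,d\nu-\nu(I),\qquad\qquad\text{(LP)}\quad\min\ \nu(I)\ \text{ s.t. }\ G*\nu\ge1\text{ on }I.$$

**Proposition 1** *Each problem has a unique solution $\nu$. It is symmetric and consists of a finite number $N$ of atoms. There is a symmetric measure $\beta$ on $I$ with $M$ atoms, including $\pm A$, such that $N\le M\le N+1$ and*

$$G*\nu\ge1\text{ on }I,\qquad G*\nu=1\text{ on }\operatorname{supp}\beta.\tag{3}$$

*For (QP), $\beta=\nu$. For (LP), $\beta(I)=\nu(I)$ and $G*\beta\le1$ on $I$. In that case the set $\Gamma=\{s\in I:G*\beta(s)=1\}$ satisfies $\operatorname{supp}\nu\subset\Gamma\subset(-A,A)$, and the matrix $(G(s-s'))_{s\in\operatorname{supp}\beta,\,s'\in\Gamma}$ has full column rank.*

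**Proof** The Gaussian energy is strictly positive on nonzero signed measures. Hence (QP) has a unique solution, and (3) with $\beta=\nu$ is its optimality condition. For (LP), the minimax theorem gives a solution $\nu$ and a measure $\beta$ of the same mass with $G*\beta\le1$ on $I$. We symmetrize $\beta$. Complementary slackness gives (3) and $\operatorname{supp}\nu\subset\Gamma$ for every solution $\nu$. All these sets are finite by analyticity.

For (LP), the derivative of $G*\beta$ is positive at $-A$ and negative at $A$. Thus $\Gamma$ consists of interior multiple zeros of $G*\beta-1$, and (V) gives $N\le|\Gamma|\le M$. A nonzero signed measure on $\Gamma$ has at most $M-1$ sign changes, so its convolution with $G$ cannot vanish on $\operatorname{supp}\beta$. This proves the rank statement and uniqueness. Uniqueness implies symmetry.

In both cases, (3) gives at least $2M-2$ zeros of $G*\nu-1$, so $M\le N+1$. This function is negative near $\pm\infty$. If $\beta$ had no atoms at $\pm A$, it would therefore have at least $2M+2>2N$ zeros, contrary to (V). ■

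Put $\gamma=1/2$ for (QP) and $\gamma=1/4$ for (LP), and define

$$\Phi(t)=\frac3{8\pi}(12\pi\gamma)^{1/3}\,t^{4/3}.$$

**Theorem 2** *For either problem and every $t\in[0,1]$,*

$$\lim_{A\to\infty}A^{-4/3}\,\big|\operatorname{supp}\nu\cap[-A,-A+tA]\big|=\Phi(t).$$

*In particular, $N\sim2\Phi(1)A^{4/3}$.*

The proof is given in Section 3. We now specify the classification problem.

**Assumption 1** *The input is $x=(u,t)$, and its distribution has support $X=U\times[0,1]^d$. The set $U\subset\mathbb R^p$ is the union of two disjoint nonempty compact sets $U_+$ and $U_-$, and $y=\pm1$ when $u\in U_\pm$. For problem (2), $U_-$ is the reflection of $U_+$ in a hyperplane.*

Set $A=1/(\sqrt2\sigma)$ and identify $[0,1]$ with $I$ through $s=\sqrt2(t-\frac12)/\sigma$. Let $\hat\nu$ and $\hat\beta$ be the $d$-fold products of $\nu/\sqrt{2\pi}$ and $\beta/\sqrt{2\pi}$, regarded as measures on $[0,1]^d$. We write $\mathcal K$ also for the Gaussian kernels on the two factors of $X$.

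For a measure $\alpha$ on $X$ or on $U$, put $f_\alpha=\int y'\mathcal K(\cdot,x')\,d\alpha(x')$ and $Q\alpha=yf_\alpha$. The *hard margin problems* associated with (1) and (2) minimize $\|f_\alpha\|_{\mathcal K}$ and $\alpha(X)$, respectively, subject to $Q\alpha+yb\ge1$ on $X$.

**Proposition 3** *Under Assumption 1 and for sufficiently small $\sigma$, each hard margin problem has a solution. All its solutions $\alpha$ have the same marginal on $[0,1]^d$, which is a positive multiple of $\hat\nu$. Here $\nu$ solves (QP) for (1) and (LP) for (2).*

**Proof** For (1), let $\alpha_U$ minimize $\frac12\int Q\alpha\,d\alpha-\alpha(U)$ over measures on $U$ with $\int y\,d\alpha=0$. The optimality conditions give $b$ such that $Q\alpha_U+yb\ge1$ on $U$, with equality on the support.

Let $a>0$ be the mass of each class, and let $D$ be the distance between $U_+$ and $U_-$. Integrate the equality over one class, and partition that class into $O(\sigma^{-p})$ cells of diameter at most $\sigma$. The Cauchy–Schwarz inequality gives

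$$(1\mp b)\,a\ge a^2\big(c\sigma^p-e^{-D^2/\sigma^2}\big)$$

with $c>0$ independent of $\sigma$. Hence $|b|<1$ for small $\sigma$.

By (3), $\alpha^*=\alpha_U\otimes\hat\nu$ now satisfies $Q\alpha^*+yb\ge1$ on $X$, with equality on its support. Every feasible function $f$ has $\langle f,f_{\alpha^*}\rangle\ge\alpha^*(X)=\|f_{\alpha^*}\|^2_{\mathcal K}$. So $f_{\alpha^*}$ is the unique optimal function, and it determines $\alpha^*$.

For (2), the minimax theorem and strict positive definiteness give measures $\alpha_U,\beta_U$ of equal mass with $Q\alpha_U\ge1\ge Q\beta_U$ on $U$. Averaging under the reflection makes $\int y\,d\beta_U=0$. Put $\beta^*=\beta_U\otimes\hat\beta$. Then $Q\beta^*\le1$, and every feasible pair $(\alpha,b)$ satisfies

$$\beta^*(X)\le\int(Q\alpha+yb)\,d\beta^*=\int Q\beta^*\,d\alpha\le\alpha(X).$$

Equality holds for $(\alpha_U\otimes\hat\nu,0)$, and hence for every solution. On the support of a solution we therefore have $Q\beta_U(u)=1$ and $t\in\Gamma^d$. Moreover, $Q\alpha+yb=1$ on $\operatorname{supp}\beta^*$. Integrating this last identity against $\beta_U$ gives

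$$\int\mathcal K(t,t')\,d\alpha(u',t')=\beta_U(U),\qquad t\in\operatorname{supp}\hat\beta.$$

The $d$th tensor power of the matrix in Proposition 1 has full column rank. The marginal is therefore $\beta_U(U)\hat\nu$. ■

**Theorem 4** *Suppose that Assumption 1 holds. Fix a sufficiently small $\sigma$, and let $0<\mu=\mu_m\to0$. For each $m$, take any global minimizer of (1) or (2), with the hinge loss or the ramp loss. There is a finite set $T_\sigma\subset[0,1]$, depending only on $\sigma$ and the penalty, with the following properties.*

*(i) Almost surely, $\sum_i\alpha_i\delta_{t_i}$ converges weakly as $m\to\infty$ to a measure whose support is exactly $T_\sigma^d$. In particular, there are eventually at least $|T_\sigma|^d$ support vectors.*

*(ii) As $\sigma\to0$,*

$$|T_\sigma|\sim\frac{3(12\pi)^{1/3}}{8\pi}\,\sigma^{-4/3}\ \text{ for (1)},\qquad|T_\sigma|\sim\frac{3(6\pi)^{1/3}}{8\pi}\,\sigma^{-4/3}\ \text{ for (2)}.$$

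*The uniform distribution on $T_\sigma$ converges weakly to the distribution with density $\frac{2^{7/3}}3\min\{t,1-t\}^{1/3}$.*

*(iii) For (2), if $d=1$ and $U$ consists of two points, then almost surely there are eventually at most $4|T_\sigma|+4$ support vectors.*

**Proof** Let $T_\sigma$ be the image of $\operatorname{supp}\nu$ in $[0,1]$. Part (ii) follows from Theorem 2.

For (i), use a hard margin solution as a competitor with zero loss. In (2), its mass is first moved to nearby sample points of the same class and multiplied by $1+o(1)$. This is possible because the sample is almost surely dense. Consequently, the penalty of the minimizer exceeds its hard margin value by at most $o(1)$, and its empirical loss is $O(\mu)$.

The functions $f$ are thus bounded and equicontinuous. The offsets are bounded because both classes have positive probability. Every limit point satisfies $y(f+b)\ge1$ on $X$, since otherwise the loss would stay bounded away from zero on an open set of positive probability.

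Eventually all margins exceed $1/2$. The two losses then agree near the minimizer, which therefore solves the convex problem with the hinge loss. For (1), the optimality conditions show that $\sum_i\alpha_i$ equals $\|f\|_{\mathcal K}^2$ plus the empirical loss divided by $\mu$. So the measures $\sum_i\alpha_i\delta_{x_i}$ are bounded for both penalties. Their limit points solve the hard margin problem, and Proposition 3 gives (i).

For (iii), linear programming duality gives a measure $\beta_m$ with $Q\beta_m\le1$ on the sample and with equality at the support vectors. Its mass is the optimal value of (2) divided by $\mu$, which tends to the hard margin value.

Let $\beta_\infty$ be a limit point, and let $\epsilon<1$ be the kernel value between the two points of $U$. Then $Q\beta_\infty\le1$ on $X$, and $\beta_\infty$ has $2/(1-\epsilon)$ times the mass of $\hat\nu$. Adding the constraints on the two segments shows that its marginal is a multiple of a dual solution of (LP). The marginal is thus supported on zeros of $G*\nu-1$ in $I$. By (V) and (3), these occupy at most $N+1$ points.

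By (V), $Q\beta_\infty-1$ has at most $2N+2$ zeros on each segment. Hurwitz's theorem gives the same bound for $Q\beta_m-1$ far along the subsequence. This holds for every limit point, which proves (iii). ■

## 3. Counting the Atoms

We begin with the reason for the exponent. Suppose that a measure has atoms at local spacing $2\pi/k(s)$ and approximates Lebesgue measure. Its convolution with $G$ oscillates around one. When $k$ is constant, the minima lie midway between the atoms. When $k$ varies slowly, the oscillation is displaced by $(k^3)'/(12\pi)$ periods.

In (QP), the minima must fall on the atoms, which requires half a period. In (LP), the same displacement is made in two steps, from $\nu$ to $\beta$ and back, so each step contributes a quarter. This suggests $(k^3)'=12\pi\gamma$ on the left half of $I$, which is the content of Theorem 2.

The true atoms are not known to be regularly spaced. We therefore compare them with explicit regular configurations, in the spirit of convergence proofs for monotone schemes (Barles and Souganidis, 1991). The monotonicity comes from the classical theory of generalized Gaussian quadrature (Karlin and Studden, 1966).

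For a finitely supported measure $\kappa$, let $x_j(\kappa)$ be its $j$th atom from the left. Let $n_\kappa(s)$ count its atoms in $(-\infty,s]$, and let $Z_\kappa(s)$ count the zeros of $G*\kappa-1$ there. For a multiset $z$, write $\Pi_z(s)=\prod_i(s-z_i)$.

**Definition 5** *A rule is a measure $\kappa$ consisting of $q$ atoms for which $G*\kappa-1$ has $2q$ zeros.*

**Lemma 6** *Every multiset of $2q$ real numbers is the zero set of a unique rule. Moreover, let $\lambda$ be a rule, $\kappa$ a finitely supported measure, and $h$ an integer. If $Z_\lambda\le Z_\kappa+2h$ on $\mathbb R$, then $n_\lambda\le n_\kappa+h$ on $\mathbb R$.*

**Proof** Given $z$, the functions $G(\cdot-z_i)$, with derivatives at repeated points, form a Chebyshev system of dimension $2q$. No nonzero nonnegative combination has integral zero. Hence the Lebesgue moments lie in the interior of the moment cone of $\mathbb R$, and so in the interior of the moment cone of some compact interval. Every such interior point is represented by a measure with $q$ atoms (Karlin and Studden, 1966, Chapter II). This is a rule $\lambda_z$, and it is unique by (V). Write $S_j(z)=x_j(\lambda_z)$.

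Suppose that $\kappa$ has $q'$ atoms and that $G*\kappa-1$ vanishes on $z$. If $\kappa\ne\lambda_z$, their difference has at least $2q$ sign changes and at most $q$ negative atoms. Thus $\kappa$ has an atom in each of the $q+1$ intervals complementary to $\operatorname{supp}\lambda_z$. In either case,

$$x_j(\kappa)\le S_j(z)\le x_{j+q'-q}(\kappa).\tag{4}$$

Next, every $S_j$ is increasing in each entry of $z$. To see this, replace one entry $a$ by $\tilde a>a$ to obtain $\tilde z$, and let $z^0$ consist of the other entries. By (V), the atoms of the two rules alternate, and $G*(\lambda_z-\lambda_{\tilde z})$ has exactly the zeros $z^0$.

On $(a,\tilde a)$, the function $G*\lambda_z-1$ has the sign of $-\Pi_{z^0}$, while $G*\lambda_{\tilde z}-1$ has the opposite sign. Their difference therefore has the sign of $-\Pi_{z^0}$ everywhere, and is positive near $-\infty$. So the leftmost atom belongs to $\lambda_z$, which proves the monotonicity.

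Finally, the hypothesis of the lemma forces $h\ge0$. There is nothing to prove if $\lambda$ has at most $h$ atoms, so let it have $q+h$ atoms. Let $z$ be the first $2q$ zeros for $\kappa$, and let $\tilde z$ be the last $2q$ zeros for $\lambda$. The hypothesis gives $z\le\tilde z$ entrywise. By (4),

$$x_j(\kappa)\le S_j(z)\le S_j(\tilde z)\le x_{j+h}(\lambda),\qquad1\le j\le q.\qquad■$$

The measures in Proposition 1 may be two zeros short of being rules. The next lemma supplies the missing pair.

**Lemma 7** *There is a rule $\tilde\nu$ such that*

$$n_\nu\le n_{\tilde\nu}\text{ on }(-\infty,0),\qquad Z_{\tilde\nu}=2n_\beta-1\text{ on }[-A,0),\qquad Z_{\tilde\nu}\le2n_\beta+2\text{ on }\mathbb R.$$

*For (LP), there is also a rule $\tilde\beta$ such that*

$$n_\beta\le n_{\tilde\beta}\text{ on }(-\infty,0),\qquad Z_{\tilde\beta}=2n_\nu\text{ on }[-A,0),\qquad Z_{\tilde\beta}\le2n_\nu+2\text{ on }\mathbb R.$$

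**Proof** For $\kappa=\nu$, let $z$ contain $\pm A$ once and the other atoms of $\beta$ twice. For $\kappa=\beta$ in (LP), let $z$ contain the atoms of $\nu$ twice. In both cases $(G*\kappa-1)/\Pi_z$ is analytic and nonpositive at $0$.

If $\kappa$ has $q$ atoms, then $|z|$ is $2q$ or $2q-2$. In the first case take $\tilde\kappa=\kappa$. In the second take the rule $\tilde\kappa$ with zeros $z\cup\{0,0\}$, which is symmetric by uniqueness. Only the inequality between the atom counts remains to be proved, and we may assume $\tilde\kappa\ne\kappa$.

The symmetric signed measure $\kappa-\tilde\kappa$ has an even number of sign changes, hence at most $2q-2$. By (V) it has exactly that many, and $G*(\kappa-\tilde\kappa)/\Pi_z$ has no zeros. This quotient is nonpositive at $0$, hence negative everywhere. The outermost masses of $\kappa-\tilde\kappa$ are therefore negative. It follows that each of the $q-1$ gaps of $\tilde\kappa$ contains an atom of $\kappa$.

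If $x_j(\kappa)<x_j(\tilde\kappa)$ for some $j\le q/2$, symmetry would give $\kappa$ at least $2j+(q+1-2j)>q$ atoms. This is impossible. ■

We now introduce the explicit configurations. Put $\ell=A^{3/4}$ and $\omega(s)=\operatorname{sech}(s/\ell)/(\pi\ell)$. For a bounded, compactly supported function $\Psi\ge0$ with positive integral, define

$$k=(\Psi*\omega)^{1/3},\qquad\varphi(s)=\frac1{2\pi}\int_{-\infty}^sk,\qquad\theta=\varphi-\frac{(k^3)'}{12\pi}.\tag{5}$$

**Lemma 8** *Given $B>0$ and $0<\eta<1/4$, there is $K$ such that the following holds for all sufficiently large $A$. Suppose that $\Psi\le BA$ and $\varphi(\infty)>1$. Then $\theta(-\infty)=0$ and $\theta'=(1+o(1))\varphi'$ uniformly. For every $c\in[0,1)$ and $r\in\{0,1\}$, there is a rule $\lambda$ with*

$$n_\lambda=\lfloor\varphi+c\rfloor,\qquad|Z_\lambda-2(\theta+c)|\le3\qquad\text{on }\mathbb R.\tag{6}$$

*Wherever $k\ge K$, this rule also satisfies*

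$$2\lfloor\theta+c+\tfrac r2-\eta\rfloor-r\ \le\ Z_\lambda\ \le\ 2\lfloor\theta+c+\tfrac r2+\eta\rfloor-r.\tag{7}$$

The proof is in the Appendix. Varying the phase $c$ turns the integer comparison of Lemma 6 into one that detects fractions of a period.

**Lemma 9** *In the setting of Lemma 8, let $J\subset\{k\ge K\}$, let $g$ be an integer-valued function on $\mathbb R$, and let $r\in\{0,1\}$ and $E\in\mathbb R$.*

*(a) Let $\kappa$ be finitely supported. Suppose that $Z_\kappa\ge2g-r$ and $\theta-g\le E$ on $J$, while $Z_\kappa\ge2g-2$ and $\theta-g\le E-5$ off $J$. Then*

$$\varphi-n_\kappa\le E+\tfrac r2+2\eta\quad\text{on }\mathbb R.$$

*(b) Let $\kappa$ be a rule. Suppose that $Z_\kappa\le2g-r$ and $g-\theta\le E$ on $J$, while $Z_\kappa\le2g+2$ and $g-\theta\le E-5$ off $J$. Then*

$$n_\kappa-\varphi\le E-\tfrac r2+\eta\quad\text{on }\mathbb R.$$

**Proof** For (a), choose $c\in[0,1)$ and an integer $h$ with $E+c+r/2+2\eta=h+1$. Using (7) on $J$ and (6) elsewhere gives $Z_\lambda\le Z_\kappa+2h$. Lemma 6 yields $\lfloor\varphi+c\rfloor\le n_\kappa+h$, so $\varphi-n_\kappa<h+1-c$.

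For (b), choose $c$ and $h$ with $E-r/2+\eta=c+h$. The same estimates give $Z_\kappa\le Z_\lambda+2h$. Lemma 6, with the two measures exchanged, yields $n_\kappa\le\varphi+c+h$. ■

A rough lower bound is needed where (7) is unavailable.

**Lemma 10** *For $\kappa\in\{\nu,\beta\}$, the least number of atoms in a subinterval of $I$ of length $\ell$, divided by $\ell$, tends to infinity with $A$.*

**Proof** Let $\nu_0=\mathbf 1_I\,ds+2\delta_{-A}+2\delta_A$. Since $\int_s^\infty G\le2G(s)$ for $s\ge0$, we have $G*\nu_0\ge1$ on $I$. For (LP), this gives $\nu(I)\le2A+4$. For (QP), we have $\int G*\nu\,d\nu=\nu(I)\le\int G*\nu_0\,d\nu$. The Cauchy–Schwarz inequality then gives $\nu(I)\le\int G*\nu_0\,d\nu_0\le2A+15$. Thus

$$\int_I|G*\kappa-1|=O(1)\tag{8}$$

for $\kappa=\nu$.

For (LP), the bound $G*\beta\le1$ shows that $\beta$ has bounded mass on unit intervals, so $\int_{\mathbb R\setminus I}G*\beta=O(1)$. As $\beta(I)=\nu(I)\ge2A$, estimate (8) also holds for $\beta$. By (8), both measures have uniformly bounded mass on unit intervals.

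If the lemma failed, then along a sequence $A\to\infty$ some unit interval would contain boundedly many atoms and contribute $O(1/\ell)$ to (8). Translate it to $(0,1)$ and take a vague limit $\kappa_\infty$. Then $G*\kappa_\infty=1$ on $(0,1)$, and on $\mathbb R$ by analyticity. Taking Fourier transforms shows that $\kappa_\infty$ is Lebesgue measure. But it has finite support in $(0,1)$, a contradiction. ■

**Proof of Theorem 2** Fix a small $\delta>0$ and put $\eta=\delta/20$. The kernel $\omega$ has integral one and exponential tails at the scale $\ell=o(A)$. For each choice of $\Psi$ below, both $\varphi(s)$ and $\theta(s)$ therefore equal $(2\pi)^{-1}\int_{-\infty}^s\Psi^{1/3}+o(A^{4/3})$.

*Step 1: the upper bound.* Take

$$\Psi(s)=12\pi\gamma(1+\delta)\big(s+(1+\delta)A\big)\,\mathbf 1_{[-(1+\delta)A,\ \delta A]}(s),\qquad J=[-(1+\delta/2)A,\,0].$$

On $J$, we have $k\to\infty$ and $\varphi-\theta=\gamma(1+\delta)+o(1)$ uniformly. Suppose that $N/2\ge\varphi(\infty)+5$ for arbitrarily large $A$.

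For $\kappa\in\{\nu,\beta\}$, put $E_\kappa=\sup_{\mathbb R}(\theta-n_\kappa)$, so that $E_\kappa\ge\theta(-A)>0$. To the left of $J$ we have $\theta\le\theta(-A)-5$. To its right, symmetry gives $n_\kappa\ge N/2$. Hence $\theta-n_\kappa\le E_\kappa-5$ off $J$, and consequently

$$\sup(\varphi-n_\kappa)\ge E_\kappa+\gamma(1+\delta)-o(1).$$

By (3), $Z_\nu\ge2n_\beta-1$ on $J$ and $Z_\nu\ge2n_\beta-2$ everywhere. Lemma 9(a) with $r=1$ gives

$$E_\nu+\gamma(1+\delta)\le E_\beta+\tfrac12+2\eta+o(1).$$

This is impossible for (QP), where $\beta=\nu$ and $\gamma=1/2$. For (LP), we also have $Z_\beta\ge2n_\nu$, so Lemma 9(a) with $r=0$ gives

$$E_\beta+\gamma(1+\delta)\le E_\nu+2\eta+o(1).$$

Adding the two inequalities contradicts $\gamma=1/4$. Therefore $N/2<\varphi(\infty)+5$ for large $A$. Letting $\delta\to0$, we obtain

$$\limsup_{A\to\infty}A^{-4/3}N/2\le\Phi(1).\tag{9}$$

By (9) and Helly's selection theorem, any sequence $A\to\infty$ has a subsequence along which $A^{-4/3}n_\kappa(aA)\to P_\kappa(a)$ for all $a\in[-1,0]$ and both measures $\kappa$. We work along such a subsequence.

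*Step 2: the two limits agree.* Let $-1<b-\delta<b+\delta<0$, and take $\Psi=\Psi_2=B_2A\,\mathbf 1_{[bA,0]}$. By (9), the constant $B_2$ can be chosen so that $\theta((b+\delta)A)\ge M+A^{4/3}$ for large $A$.

Apply Lemma 9(b) to $\tilde\nu$, with $J=\emptyset$, $g=n_\beta$ and $E=n_\beta((b+\delta)A)+5$. Since $\varphi((b-\delta)A)=o(1)$, we obtain

$$n_\nu((b-\delta)A)\le n_\beta((b+\delta)A)+6.$$

For (LP), the same argument applied to $\tilde\beta$ exchanges $\nu$ and $\beta$. Thus $P_\nu$ and $P_\beta$ agree at their common continuity points in $(-1,0)$. Denote the common value by $P$.

*Step 3: the lower bound.* Fix common continuity points $-1<a<b<0$, and choose $\delta$ with $-1+2\delta<a<b-\delta$ and $b+\delta<0$. With $\Psi_2$ as above, take

$$\Psi(s)=12\pi\gamma(1-\delta)\big(s+(1-\delta)A\big)\,\mathbf 1_{[-(1-\delta)A,\,0]}(s)+\Psi_2(s).$$

Let $J=\{s\le(b+\delta)A:k(s)\ge K\}$. For large $A$,

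$$[-(1-2\delta)A,\,(b+\delta)A]\subset J\subset[-A,0).$$

Put $F_\kappa=\sup_{\mathbb R}(n_\kappa-\theta)\ge0$. We claim that $n_\kappa-\theta\le F_\kappa-5$ off $J$. For $s>(b+\delta)A$, this follows from the choice of $B_2$. For any other $s\notin J$, put $s'=\max\{s,-A\}+\ell$. Since $|k'|\le k/\ell$ and $\theta(-A+\ell)=o(1)$, we have $\theta(s')-\theta(s)=O(K\ell)$. By Lemma 10, $n_\kappa(s')-n_\kappa(s)$ exceeds this by more than $5$ for large $A$. The claim follows.

Lemmas 7 and 9(b) now give, on $(-\infty,0)$,

$$n_\nu-\varphi\le F_\beta-\tfrac12+\eta,\qquad\text{and for (LP) also}\qquad n_\beta-\varphi\le F_\nu+\eta.\tag{10}$$

On $(-\infty,(b-\delta)A]$ we have $\varphi-\theta\le\gamma(1-\delta)+o(1)$. Suppose that both suprema $F_\kappa$ were unchanged by restriction to this half-line. Then (10) would give

$$F_\nu-\gamma(1-\delta)\le F_\beta-\tfrac12+\eta+o(1),$$

and for (LP) also $F_\beta-\gamma(1-\delta)\le F_\nu+\eta+o(1)$. The first inequality is impossible for (QP), and the sum of the two is impossible for (LP).

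For every large $A$, one of the suprema is therefore approached on $[(b-\delta)A,(b+\delta)A]$. For the corresponding measure $\kappa$,

$$n_\kappa(aA)-\theta(aA)\le F_\kappa\le n_\kappa((b+\delta)A)-\theta((b-\delta)A).$$

Divide by $A^{4/3}$, let $A\to\infty$, and then let $\delta\to0$. This yields

$$P(a)-\Phi(1+a)\le P(b)-\Phi(1+b).$$

So $P(a)-\Phi(1+a)$ is nondecreasing. Its limit at $-1$ is nonnegative, and its limit at $0$ is nonpositive by (9). Hence it vanishes at all common continuity points.

Monotonicity of $P_\nu$, together with (9), extends the identity $P_\nu(a)=\Phi(1+a)$ to $[-1,0]$. The limit is the same for every subsequence, which proves the theorem. ■

## 4. Conclusion

For separated classes, a Gaussian SVM spreads its coefficients in the large-sample limit over order $\sigma^{-4/3}$ locations per irrelevant feature. The ramp loss leaves these locations unchanged. For mirror-image classes, the ℓ1-penalty keeps the exponent and reduces the number by the factor $2^{-1/3}$ per feature. The factor arises because the primal and dual measures of the linear program share a displacement that a single measure must supply in the quadratic program.

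The limits are taken successively, and we have not bounded the sample size needed for a given $\sigma$. Also, several sample points may represent one limiting location. For this reason the actual number of support vectors has been bounded from above only in the case of Theorem 4(iii).

## Appendix A.

This appendix proves Lemma 8. The letter $C$ denotes absolute constants. Terms $o(1)$ tend to zero as $A\to\infty$, uniformly in $\Psi$, $c$ and the point considered. Note that $k\le(BA)^{1/3}$, so $k^2/\ell=o(1)$.

On the strip $|\operatorname{Im}\zeta|\le\ell/2$, we have $|\arg\omega|\le1/2$ and $|\omega^{(i)}|\le C|\omega|/\ell^i$ for $i=1,2$. Hence $k$ extends analytically to the strip, with

$$\operatorname{Re}k>0,\qquad|k'|\le C|k|/\ell,\qquad|k''|\le C|k|/\ell^2.\tag{11}$$

On the real line, $|k'|\le k/\ell$, $|\theta-\varphi|\le k^3/\ell$ and $\theta'=(1+o(1))\varphi'$. Thus $\theta$ and $\varphi$ are increasing and have the same range. Put $\tau=\theta+c$.

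Let $x_1<\dots<x_q$ be the points with $\varphi(x_j)+c=j$. For a constant $K_2\ge4$ to be chosen, define

$$\chi=\frac{k\cos\pi\eta}{k+K_2},\qquad w=2(2r-1)\chi e^{-k^2/2},\qquad\lambda=\sum_{j=1}^q\frac{2\pi(1+w(x_j))}{k(x_j)}\,\delta_{x_j}.$$

On $\mathbb R$ we have $|w|\le2/K_2$. So the masses are positive, and $n_\lambda=\lfloor\varphi+c\rfloor$.

For real $s$, write $d_j=|x_j-s|$ and $h_j=|j-\varphi(s)-c|$. The bound on $k'$ gives $2\pi h_j\le\min\{k(s),k(x_j)\}\,d_je^{d_j}$. Consequently,

$$\frac{2\pi}{k(x_j)}\,G(d_j)\le Ck(s)\,h_j^{-2}e^{-d_j^2/4}\qquad(h_j>0).\tag{12}$$

We will show that, for large $A$,

$$G*\lambda>1\ \text{ where }\tau\in\mathbb Z,\qquad G*\lambda<1\ \text{ where }\tau\in\mathbb Z+\tfrac12.\tag{13}$$

*Large $k$.* We first prove that, wherever $k\ge3$,

$$G*\lambda-1=2e^{-k^2/2}\big[(2r-1)\chi+\cos2\pi\tau+\varrho\big],\qquad|\varrho|\le Ce^{-k^2/4}+o(1).\tag{14}$$

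Fix such a point $s$ and write $k=k(s)$. Choose $R_1,R_2\in[3k,4k]$ so that $\varphi+c$ is a half-integer at $s-R_1$ and at $s+R_2$. Consider the rectangle over $[s-R_1,s+R_2]$ with $|\operatorname{Im}\zeta|\le k$. Put

$$H(\zeta)=G(\zeta-s)(1+w(\zeta)),\qquad W(\zeta)=e^{2\pi i(\varphi(\zeta)+c)}.$$

By (11), the only solutions of $W=1$ in the rectangle are atoms $x_j$. The residue theorem, applied to $H/(W-1)$, shows that their contribution to $G*\lambda(s)$ is

$$\int_{s-R_1}^{s+R_2}H+2\operatorname{Re}\int_{\mathcal C}\frac{HW}{1-W}\,d\zeta,\tag{15}$$

where $\mathcal C$ is the upper half of the boundary, traversed from left to right. By (12), the other atoms contribute $O(e^{-2k^2})$.

In the rectangle, $k(\zeta)=(1+o(1))k$ and $|w|\le2e^{-k^2/4}$. For real $|v|\le4k$, estimate (11) gives $w(s+v)=w(s)e^{o(1)|v|}$. The first integral in (15) is therefore $1+(1+o(1))w(s)+O(e^{-2k^2})$.

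At height $v$ on a vertical side, $W=-e^{-(1+o(1))kv}$, so $|W|\le1$ and $|1-W|\ge1/2$. Also $|G(\zeta-s)|\le e^{-4k^2}$ there. These sides contribute $O(e^{-2k^2})$.

On the top side, write $\zeta=s+v+ik$. Taylor's formula and (11) give

$$2\pi\varphi(\zeta)=2\pi\varphi(s)+k(v+ik)+\tfrac12k'(s)(v+ik)^2+O(k^4/\ell^2).$$

Since $2\pi\theta=2\pi\varphi-k^2k'/2$, this equals $2\pi\theta(s)+kv+ik^2+o(1)(1+|v|)$. Moreover, $G(v+ik)=G(v)e^{-ikv+k^2/2}$. Hence $|W|\le e^{-k^2/2}$, and

$$G(\zeta-s)W(\zeta)=G(v)\,e^{-k^2/2}\,e^{2\pi i\tau(s)}\,e^{o(1)(1+|v|)}.$$

The integral over the top side is thus $e^{-k^2/2}\big(e^{2\pi i\tau(s)}+O(e^{-k^2/4})+o(1)\big)$. This proves (14), with $C$ independent of $K_2$.

Choose $K_1\ge3$ with $Ce^{-K_1^2/4}<(1-\cos\pi\eta)/2$. Then (14) gives (13) wherever $k\ge K_1$.

*Bounded $k$.* Let $\lambda_0$ be defined like $\lambda$, but with $w=0$. We claim that (13) holds for $\lambda_0$ wherever $k\le K_1$, with a margin bounded away from zero for large $A$.

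It suffices to consider sequences with $A\to\infty$ and $k(s)\to k_0\in[0,K_1]$, along which $\tau(s)$ modulo one has a fixed value $\tau_0\in\{0,\frac12\}$. Along such a sequence, $\theta(s)-\varphi(s)\to0$.

If $k_0>0$, the atoms near $s$ converge to a lattice. By (12), dominated convergence and Poisson summation,

$$G*\lambda_0(s)\to1+2\sum_{j\ge1}e^{-j^2k_0^2/2}\cos2\pi j\tau_0.$$

The limit exceeds one for $\tau_0=0$. For $\tau_0=1/2$ it is less than one, since the series alternates with decreasing terms.

If $k_0=0$ and $\tau_0=1/2$, then (12) gives $G*\lambda_0(s)\to0$. If $k_0=0$ and $\tau_0=0$, there is an atom within distance $o(1)$ of $s$ whose mass tends to infinity, so $G*\lambda_0(s)\to\infty$. This proves the claim.

Since $|w|\le2/K_2$, a sufficiently large $K_2$ preserves the inequalities for $\lambda$. Thus (13) holds everywhere.

*Location of the zeros.* By (13), the function $G*\lambda-1$, which is negative near $\pm\infty$, changes sign at least $2q$ times. By (V), $\lambda$ is a rule and there are no further zeros. In particular, $Z_\lambda=2j-1$ where $\tau=j$, and $Z_\lambda=2j$ where $\tau=j+\frac12$. This proves (6).

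Finally, choose $K\ge2K_1$ so large that $\chi-|\varrho|>\cos2\pi\eta$ wherever $k\ge K/2$, for all large $A$. By (14), every zero in this region has $\tau$ within distance less than $\eta$ of $\mathbb Z+r/2$. If $k(s)\ge K$, the region contains two full periods of $\tau$ on each side of $s$. Together with the values of $Z_\lambda$ just found, this proves (7). ■
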